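\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{procedure}{Procedure}
\def\qed{\rule{2mm}{2mm}}
\newcommand{\FW}{\mathrm{FWER}_{\mathcal{F}_1}}
\newcommand{\md}{\mathrm{mdFWER}}

\begin{document}

\title{On Stepwise Control of Directional Errors under Sequential Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If no parameter is exactly zero, every sign can be learned by sampling long enough. We ask whether stepwise procedures still control directional errors when $n$ independent data streams are monitored in this way. For stepdown procedures based on always-valid $p$-values the answer is no. We find their worst-case error rate exactly, and for the critical values of Holm or of Guo and Romano it tends to one with $n$, even for normal data. Control is restored when current $e$-values are used instead. Moreover, determining all the signs requires no multiplicity adjustment: one may stop as soon as $n$ unadjusted sequential tests are significant at the same look. For normal data this rule is asymptotically as fast as any valid procedure, and it can be four times as fast as the Bonferroni rule. The error bounds hold in finite samples, for any number of looks, and for normal, $t$ and sign statistics.
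\end{abstract}

\section{Introduction}

This paper concerns inference on the signs of $\theta_1,\ldots,\theta_n$ from data that accumulate over time. The hypotheses
\[
\check H_i:\theta_i=0\quad\text{vs.}\quad \check H_i':\theta_i\ne0,\qquad i=1,\ldots,n,
\]
are examined at a sequence of looks, and each rejection comes with a final claim about the sign of $\theta_i$. The claim is a type 1 error if $\theta_i=0$, and a type 3, or directional, error if $\theta_i$ has the opposite sign. The mixed directional familywise error rate (mdFWER) is the probability of ever making an error of either type.

For a single look and independent statistics, the problem is well understood. Under conditions on the marginal distributions, Shaffer (1980) established mdFWER control for the procedure of Holm (1979). Liu (1997) and Finner (1999) treated stepup and closed procedures, and Heller and Solari (2024) weakened the conditions and added simultaneous bounds.

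Guo and Romano (2015), following Bauer et al.\ (1986), studied the family $\mathcal F_1$ of the $2n$ hypotheses
\[
H_{i1}:\theta_i\le0,\qquad H_{i2}:\theta_i>0,\qquad i=1,\ldots,n.
\]
Exactly $n$ of these are true, and correct rejections do not lower that number. Nevertheless, they proved that the stepdown procedure which uses the one-sided critical value $\alpha/(m+\alpha)$ when $m$ signs remain undecided controls the familywise error rate $\FW$ of this family at level $\alpha$. They justified $\mathcal F_1$ by Tukey's (1991) position that an effect is never exactly zero.

That position has a further consequence. Every undecided sign can be settled by more data, so it is natural to keep sampling and to raise the critical value as signs are settled. Does the stepwise gain survive?

The literature on sequential multiple testing does not appear to address this. Sequential versions of Holm's procedure and of closed testing are known to control the ordinary FWER (Tang and Geller, 1999; Maurer and Bretz, 2013; Bartroff and Song, 2014). They can be run with always-valid $p$-values (Johari et al., 2022) or with $e$-values (Hartog and Lei, 2025). Applied to the $\check H_i$, these results say nothing about type 3 errors. Applied to $\mathcal F_1$, they must allow for $n$ true hypotheses throughout, so that the Holm critical values stay below $\alpha/n$. One can also divide $\alpha$ among the looks and invoke a fixed-sample theorem at each, but this gives up the sharper boundaries of sequential analysis.

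We show that the answer depends on how the past is used. Theorem 1 is a comparison theorem. It bounds the directional error rates of any monotone sequential procedure by a calculation that involves only null distributions. Theorem 2 gives the exact worst case for stepdown procedures that use the smallest $p$-value seen so far. The stepdown gain is then lost, and the sequential analogue of Shaffer's theorem is false already for two normal means. Theorem 3 shows that no adjustment for multiplicity is needed if all signs are declared together. Theorems 4 and 5 establish control for stepwise procedures based on current $e$-values, including the one with the critical values of Guo and Romano. Theorem 6 finds, to first order, the shortest time in which any valid procedure can determine all the signs.

Four procedures are considered. Procedure 1 should not be used for directional claims. Procedure 2 is suitable when only a complete classification is wanted, and it accepts any symmetric sequential boundaries. When signs are to be reported as they become clear, we recommend Procedure 4, or Procedure 3 if a conventional stepdown form is preferred.

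\section{Preliminaries}

\subsection{Notation}

Let $T_{ik}$ be the statistic for stream $i$ at look $k=1,2,\ldots$, with $T_{i0}=0$. The number of looks may be finite or infinite. A \emph{repeated two-sided $p$-value} is a sequence $\check P_{ik}=p_{ik}(|T_{ik}|)$, with each $p_{ik}$ non-increasing, such that
\begin{equation}\label{eq:p}
\Pr\nolimits_{\theta_i=0}\{\check P_{ik}\le u\text{ for some }k\}\le u,\qquad 0<u<1.
\end{equation}
The Pocock and O'Brien--Fleming boundaries and symmetric confidence sequences give examples. The associated \emph{always-valid $p$-value} is $\check P^*_{ik}=\min_{l\le k}\check P_{il}$.

Let $\check U$ be the total number of type 1 and type 3 errors. A positive claim rejects $H_{i1}$ and a negative claim rejects $H_{i2}$. Let $V_1$ be the number of true hypotheses in $\mathcal F_1$ so rejected. Then $\md=\Pr\{\check U\ge1\}$ and $\FW=\Pr\{V_1\ge1\}$. The two agree when no $\theta_i$ is zero.

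\subsection{Formulation}

A \emph{two-sided procedure} consists of decision looks $\tau_1,\ldots,\tau_n\in\{1,2,\ldots,\infty\}$ such that the event $\{\tau_i\le k\}$ is determined by the absolute values $|T_{jl}|$, $j\le n$, $l\le k$. If $\tau_i<\infty$, then $\theta_i$ is declared to have the sign of $T_{i\tau_i}$. A fair coin is used if this statistic is zero.

The procedure is \emph{monotone} if the $\tau_i$ are defined in this way for all arrays of absolute values with entries in $[0,\infty]$, and are non-increasing in every entry. We give an infinite entry $p$-value $0$ and $e$-value $\infty$. A two-sided procedure is \emph{slower} than another if none of its decision looks is ever earlier. Procedures 1--4 below are all monotone (Appendix A.4).

\subsection{Assumptions}

\noindent\textbf{A.1} When $\theta_i=0$, $(T_{ik})_{k\ge0}$ is a Markov chain on closed symmetric sets $\mathcal X_k\subset\mathbb R$, with $\mathcal X_0=\{0\}$. Its kernels $Q_k$ from $\mathcal X_{k-1}$ to $\mathcal X_k$, which may depend on $i$, satisfy $Q_k(-x,-A)=Q_k(x,A)$ and the following conditions:
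\begin{enumerate}
\item[(a)] $Q_k(x,(y,\infty))$ is non-decreasing in $x$ for every $y$;
\item[(b)] $Q_k(x,[-r,r])$ is non-increasing in $|x|$ for every $r\ge0$;
\item[(c)] $Q_k(x,A)\ge Q_k(x,-A)$ for $x\ge0$ and Borel $A\subset(0,\infty)$.
\end{enumerate}

\noindent\textbf{A.2} For every $k$, the law of $(T_{i1},\ldots,T_{ik})$ under $\theta_i$ has a density with respect to its null law. This density is a function of $T_{ik}$ alone, non-decreasing if $\theta_i>0$ and non-increasing if $\theta_i<0$.

\medskip
\noindent\textbf{A.3} The $n$ streams are mutually independent.

\medskip
Assumptions A.1 and A.2 are sequential counterparts of null symmetry and monotone likelihood ratio. The next lemma shows that they cover the standard statistics. Proofs not given in the text are in the Appendix.

\begin{lemma}\label{lem:ex}
Let $X_1,X_2,\ldots$ be i.i.d., and let the looks occur at any fixed sample sizes. Then A.1 and A.2 hold for:
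\begin{enumerate}
\item[\rm(i)] $\sum_l X_l$, where $X_l\sim N(\theta,1)$;
\item[\rm(ii)] $\sum_l X_l/(\sum_l X_l^2)^{1/2}$, which is equivalent to the $t$ statistic, where $X_l\sim N(\theta\sigma,\sigma^2)$ with $\sigma$ unknown;
\item[\rm(iii)] $\sum_l\mathrm{sign}(X_l)$, where $\Pr\{X_l=0\}=0$ and $e^{2\theta}=\Pr\{X_l>0\}/\Pr\{X_l<0\}$.
\end{enumerate}
\end{lemma}

For Procedures 3 and 4 we need one more assumption.

\medskip
\noindent\textbf{A.4} The streams have a common null law. There are non-decreasing functions $w_k\ge0$, not depending on $i$, such that $W_{ik}=w_k(|T_{ik}|)$ is a supermartingale with $W_{i0}=1$ when $\theta_i=0$.

\medskip
We call $W_{ik}$ the \emph{current $e$-value}. By Ville's inequality, $1/W_{ik}$ satisfies (\ref{eq:p}). In each case of Lemma \ref{lem:ex}, such $e$-values are obtained by averaging the likelihood ratio over a symmetric prior. In case (i), with one observation per look, the standard normal prior gives (Robbins, 1970)
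\begin{equation}\label{eq:mix}
W_{ik}=(k+1)^{-1/2}\exp\{T_{ik}^2/(2k+2)\}.
\end{equation}

\section{Bounding the mdFWER of a monotone procedure}

A Brownian motion with positive drift has a last zero. After that time its sign is correct. Before it, the path is a Brownian bridge, which is symmetric and stochastically closer to zero than a null path. The following lemma gives an analogue under A.1 and A.2. Its construction borrows from the cluster representation of ferromagnetic signs (Swendsen and Wang, 1987).

\begin{lemma}\label{lem:L}
Consider one stream satisfying A.1 and A.2 with $\theta\ge0$, up to a finite look $K$. On an enlarged probability space there is a random variable $L\in\{0,\ldots,K\}$, equal to $K$ if $\theta=0$, with the following properties.
\begin{enumerate}
\item[\rm(i)] $T_k>0$ for $L<k\le K$.
\item[\rm(ii)] The law of $(L,T_1,\ldots,T_K)$ is unchanged when $T_1,\ldots,T_L$ are all multiplied by $-1$.
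\item[\rm(iii)] If $\Pr_\theta\{L=\ell\}>0$, then for every bounded non-decreasing $\phi$,
\[
E_\theta\{\phi(|T_1|,\ldots,|T_\ell|)\mid L=\ell\}\le E_0\,\phi(|T_1|,\ldots,|T_\ell|).
\]
\end{enumerate}
\end{lemma}

This leads to a family of artificial configurations. Let $T^0_{ik}$ be independent null streams, and let $\ell=(\ell_1,\ldots,\ell_n)$ be a vector of nonnegative integers. Apply a monotone procedure to the array
\begin{equation}\label{eq:array}
r_{ik}=|T^0_{ik}|\ \text{ for }k\le\ell_i,\qquad r_{ik}=\infty\ \text{ for }k>\ell_i .
\end{equation}
Let $N(\ell)=\#\{i:\tau_i\le\ell_i\}$ count the streams that are decided while still null.

\begin{theorem}\label{thm:comp}
Under A.1--A.3, a monotone procedure satisfies, for every $\theta$ and every $j\ge1$,
\[
\Pr\nolimits_\theta\{\check U\ge j\}\le\sup_\ell\Pr\{N(\ell)\ge j\},\qquad
\FW(\theta)\le\sup_\ell E\{1-2^{-N(\ell)}\}.
\]
The same bounds hold for every slower two-sided procedure.
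\end{theorem}

Note that $E(1-2^{-N})=\sum_{j\ge1}2^{-j}\Pr\{N\ge j\}$. Thus, if $\Pr\{N(\ell)\ge j\}\le\gamma^j$ for all $j$ and $\ell$, where $0<\gamma<1$, then
\begin{equation}\label{eq:geo}
\Pr\nolimits_\theta\{\check U\ge j\}\le\gamma^j\ \ (j\ge1),\qquad \FW(\theta)\le\frac{\gamma}{2-\gamma}.
\end{equation}

\begin{remark}\rm
With one look, (\ref{eq:array}) describes the configurations in which each parameter is zero or infinite, familiar from Shaffer (1980) and Finner (1999). The new feature is that a stream may pass from one state to the other at any time. The proof conditions on absolute values and treats signs as coin tosses, a device used for directional errors by Barber and Cand\`es (2019).
\end{remark}

\section{Loss of control with always-valid $p$-values}

Let $1/2\ge c_1\ge\cdots\ge c_n>0$, where $c_m$ is the one-sided critical value in force when $m$ streams are undecided. The directional Holm procedure has $c_m=\alpha/(2m)$, and the procedure of Guo and Romano has $c_m=\alpha/(m+\alpha)$.

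\begin{procedure}
(Stepdown procedure with always-valid $p$-values) \rm
At look $k$, let $I$ be the set of undecided streams. As long as some $i\in I$ has $\check P^*_{ik}\le2c_{|I|}$, decide it and remove it from $I$.
\end{procedure}

With Holm's constants, Procedure 1 controls the ordinary FWER. Indeed, it rejects no more than Holm's procedure applied to the valid $p$-values $\inf_k\check P_{ik}$.

To describe its directional errors, let $Z_1,\ldots,Z_n$ be i.i.d.\ uniform on $(0,1)$. Let $B_m$ be the event that the usual stepdown procedure with critical values $2c_m\le\cdots\le2c_1$, applied to $Z_1,\ldots,Z_m$, rejects the hypothesis with $p$-value $Z_m$. Put $M=\sum_{m=1}^n1_{B_m}$.

\begin{theorem}\label{thm:fail}
Consider Procedure 1 with infinitely many looks, for independent streams of the types in Lemma \ref{lem:ex}. Suppose that $\inf_k\check P_{ik}$ is uniform when $\theta_i=0$ and is almost surely zero when $\theta_i\ne0$. Then
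\begin{align}
\sup_\theta\FW(\theta)&=1-E\,2^{-M}\ \ge\ 1-\prod_{m=1}^n(1-c_m),\label{eq:exact}\\
\sup_\theta\md(\theta)&\ge1-(1-2c_1)\prod_{m=2}^n(1-c_m).\label{eq:mdfail}
\end{align}
The supremum in (\ref{eq:exact}) is approached with all $\theta_i>0$.
\end{theorem}

The conditions say that the marginal tests are exact and have power one. They hold for $\check P_{ik}=G(W_{ik})$, with $W_{ik}$ as in (\ref{eq:mix}) and $G(x)=\Pr_0\{\sup_{k\ge1}W_{ik}\ge x\}$. Here $G$ is continuous, because $W_{ik}\to0$ under the null and so the supremum is attained.

\begin{example}\rm
For the constants of Guo and Romano with $\alpha=0.05$, the lower bound in (\ref{eq:exact}) exceeds $0.07$, $0.13$ and $0.22$ for $n=2$, $10$ and $100$. For Holm's constants and $n=2$, (\ref{eq:mdfail}) gives $1-(1-\alpha)(1-\alpha/4)>\alpha$. For both sets of constants $\sum_mc_m$ diverges, so the worst-case probability of a wrong sign tends to one as $n\to\infty$. \qed
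\end{example}

By (\ref{eq:exact}), control at level $\alpha$ requires $\prod_m(1-c_m)\ge1-\alpha$. Hence the single-step constants $c_m\equiv1-(1-\alpha)^{1/n}$, which attain this level, cannot be increased at any step.

\begin{remark}\rm
The proof of the lower bounds also applies if the sign is read at the look where the smallest $p$-value occurred. Without exactness, it gives the bound $1-\prod_m(1-u_m/2)$, where $u_m=\Pr_0\{\inf_k\check P_{mk}<2c_m\}$. For (\ref{eq:mix}), $xG(x)$ has a positive limit as $x\to\infty$ (Lai and Siegmund, 1977). The worst-case error rate in Example 1 therefore also tends to one for $\check P_{ik}=1/W_{ik}$.
\end{remark}

\section{Controlling the mdFWER under sequential monitoring}

Throughout this section, $0<\gamma<1$.

\subsection{Unadjusted procedure}

\begin{procedure}
(Unadjusted procedure) \rm
Sample all streams until the first look $k$ at which $\check P_{ik}\le\gamma$ for every $i$. Then declare all $n$ signs.
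\end{procedure}

Apply Procedure 2 to the array (\ref{eq:array}), labelled so that $\ell_1\ge\cdots\ge\ell_n$. If $N(\ell)\ge j$, the procedure stops no later than look $\ell_j$. Each of the null streams $1,\ldots,j$ then has a repeated $p$-value at most $\gamma$. By (\ref{eq:p}) and independence, this has probability at most $\gamma^j$. Theorem \ref{thm:comp} now gives the following result.

\begin{theorem}\label{thm:min}
Under A.1--A.3, Procedure 2 satisfies (\ref{eq:geo}) for every $n$ and any repeated $p$-values. In particular, it controls the mdFWER at level $\alpha$ if $\gamma=\alpha$, and the $\FW$ at level $\alpha$ if $\gamma/2=\alpha/(1+\alpha)$.
\end{theorem}

The one-sided level $\alpha/(1+\alpha)$ is the largest critical value of Guo and Romano. The mdFWER bound cannot be lowered, since an exact test attains it for $n=1$.

\begin{remark}\rm
If the pattern of signs is specified in advance, the intersection--union principle already shows that no adjustment is needed (Berger, 1982; see Hait, 2026, for a sequential version). In Theorem \ref{thm:min} the data select one of $2^n$ patterns. It is essential that significant streams remain under observation. If each is decided at its own first crossing, Theorem \ref{thm:fail} with $c_m\equiv\gamma/2$ gives the worst-case error rate $1-(1-\gamma/2)^n$.
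\end{remark}

\subsection{Holm-type stepdown procedure}

The next two procedures report signs one at a time, and a stream need not be sampled once it is decided.

\begin{procedure}
(Stepdown procedure with current $e$-values) \rm
At look $k$, let $I$ be the set of undecided streams. As long as some $i\in I$ has $W_{ik}\ge|I|/\gamma$, decide it and remove it from $I$.
\end{procedure}

\begin{theorem}\label{thm:holm}
Under A.1--A.4, Procedure 3 and every slower two-sided procedure satisfy $\md\le\gamma$ and $\FW\le\gamma/2$.
\end{theorem}

The choice $\gamma=\alpha$ gives a sequential version of Shaffer's theorem. The choice $\gamma=2\alpha$ shows that the constants $c_m=\alpha/m$, and hence also $\alpha/(m+\alpha)$, control the $\FW$ when used with $1/W_{ik}$.

\begin{remark}\rm
By Remark 2, replacing $W_{ik}$ with its running maximum changes the worst-case $\FW$ of Procedure 3 from at most $\gamma/2$ to a quantity that tends to one with $n$. Both versions control the ordinary FWER at level $\gamma$.
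\end{remark}

\subsection{A procedure combining stepdown and stepup gains}

The $e$-Holm procedure of Vovk and Wang (2021) is the closed test based on averages of $e$-values. We apply it to the undecided streams at each look, in the threshold form found by Hartog and Lei (2025). Their guarantees concern type 1 errors.

\begin{procedure}
(Directional $e$-Holm procedure) \rm
At look $k$, let $I$ be the set of undecided streams. As long as some $i\in I$ has
\begin{equation}\label{eq:eholm}
\gamma W_{ik}\ge1+\sum_{l\in I\setminus\{i\}}(1-\gamma W_{lk})_+,
\end{equation}
decide it and remove it from $I$.
\end{procedure}

\begin{theorem}\label{thm:eholm}
Under A.1--A.4, Procedure 4 and every slower two-sided procedure satisfy (\ref{eq:geo}).
\end{theorem}

\begin{remark}\rm
At the same $\gamma$, Procedure 3 is slower than Procedure 4, and so is Procedure 2 with $\check P_{ik}=1/W_{ik}$. So too is Hochberg's stepup procedure, applied at each look to the values $1/W_{ik}$ of its undecided streams. Indeed, when it decides $i$, there is an integer $s\ge1$ such that $\gamma W_{ik}\ge s$ and at most $s-1$ of those streams have $\gamma W_{lk}<1$. This implies (\ref{eq:eholm}).
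\end{remark}

\section{On the time needed to determine all signs}

Suppose that each stream yields one $N(\theta_i,1)$ observation per look. Use (\ref{eq:mix}) and $\check P_{ik}=1/W_{ik}$. Label the streams so that $|\theta_1|\le\cdots\le|\theta_n|$, and define
\[
t^*=\max_{1\le j\le n}\frac{2\big(\sqrt{\log(1/\alpha)}+\sqrt{\log j}\,\big)^2}{\theta_j^2}.
\]
The \emph{duration} of a procedure is the look at which its last sign is declared.

\begin{theorem}\label{thm:time}
Assume A.3 and fix $a>0$ and $0<\epsilon<1$. Consider any sequence of problems $(n,\alpha,\theta)$ with $\alpha\le1/2$, $|\theta_1|\ge a$ and $t^*\to\infty$.
\begin{enumerate}
\item[\rm(i)] With probability tending to one, Procedures 2 and 4 with $\gamma\ge\alpha$ have duration at most $(1+\epsilon)t^*$.
\item[\rm(ii)] Take any sequential procedure, not necessarily two-sided, with $\FW\le\alpha$ at all parameter vectors without zero coordinates. Its duration is at most $(1-\epsilon)t^*$ with probability at most $2\alpha+o(1)$.
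\item[\rm(iii)] Suppose that $\alpha$ and $\gamma$ are fixed and that all $|\theta_i|$ equal the same fixed value. With probability tending to one, the Bonferroni rule, which decides $i$ when $W_{ik}\ge n/\gamma$, has duration at least $(4-\epsilon)t^*$.
\end{enumerate}
\end{theorem}

The lower bound applies even to procedures designed for the given $\theta$, and no relation between $n$ and $\alpha$ is required.

\begin{remark}\rm
Related questions arise in the bandit literature. There, stopping thresholds usually include a union bound over the possible errors (Kaufmann and Koolen, 2021). Lower bounds with logarithmic terms in the number of arms were given, up to constants, by Simchowitz et al.\ (2017). Those works concern the total sample size under adaptive sampling, for which we make no optimality claim.
\end{remark}

\section{Concluding remarks}

The stepwise gain found by Guo and Romano survives unlimited monitoring when decisions rest on current $e$-values. It is lost when an increased critical value is compared with evidence from earlier looks.

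Some limitations remain. The counterexamples use long horizons and effects of very different sizes, so they do not measure the inflation in a particular short trial. Theorem \ref{thm:min} covers arbitrary symmetric boundaries, but Theorems \ref{thm:holm} and \ref{thm:eholm} need $e$-values and a common schedule of looks. We have not determined whether the stepdown procedure with current Pocock or O'Brien--Fleming $p$-values keeps its level. Finally, all the results assume independent streams.

\section*{Appendix: Proofs}

\subsection*{A.1. Proof of Lemma \ref{lem:ex}}

Conditions (a) and (b) say that $T_k$ and $|T_k|$ are stochastically monotone chains. Condition (c) says that $Q_k$ preserves the class of bounded odd functions that are nonnegative on $(0,\infty)$. All three are preserved under composition of kernels, and A.2 is preserved when looks are omitted. So we may take one observation per look.

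In case (i), $Q_k(x,\cdot)=N(x,1)$ is a shift of a symmetric unimodal law, which gives A.1. The density in A.2 is $\exp(\theta T_k-k\theta^2/2)$.

In case (iii), let $\mathcal X_k$, $k\ge1$, be the integers with the parity of $k$. Conditions (a) and (c) are immediate, and (b) holds because distinct values of $|x|$ differ by at least two. The density is $e^{\theta T_k}/\cosh^k\theta$.

In case (ii), for which the Markov property is classical (Hall et al., 1965), take $\sigma=1$. The statistics $T_1,\ldots,T_k$ are functions of the direction of $(X_1,\ldots,X_k)$. Relative to the uniform law, this direction has density proportional to
\[
\int_0^\infty s^{k-1}\exp(-s^2/2+\theta sT_k)\,ds,
\]
which gives A.2. Under the null, $T_1$ is a fair sign, and for $k\ge2$,
\[
T_k=T_{k-1}\cos\psi+\sin\psi,\qquad \tan\psi=X_k\Big/\Big(\sum_{l<k}X_l^2\Big)^{1/2}.
\]
The angle $\psi$ is independent of $T_1,\ldots,T_{k-1}$, and its density $f$ is proportional to $\cos^{k-2}\psi$ on $(-\pi/2,\pi/2)$. Symmetry and (a) follow. For $x\ge0$, put $b=\arctan x$, so that
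\[
x\cos\psi+\sin\psi=\sqrt{1+x^2}\,\sin(\psi+b).
\]
Condition (c) holds because $f(v-b)\ge f(v+b)$ for $0<v<\pi$. For $0\le c\le\pi/2$, the probability of $|\sin(\psi+b)|\le\sin c$ is proportional to $\int_{b-c}^{b+c}|\cos v|^{k-2}dv$. This is non-increasing in $b$, since $|\cos(b+c)|\le|\cos(b-c)|$. The factor $\sqrt{1+x^2}$ is increasing, so (b) follows. \qed

\subsection*{A.2. Proof of Lemma \ref{lem:L}}

Let $\lambda(T_K)$ be the density in A.2, with $\lambda\equiv1$ if $\theta=0$. Let $C_k(x,\cdot)$ be the symmetric measure that agrees with $Q_k(-|x|,\cdot)$ on $[0,\infty)$, and put $D_k=Q_k-C_k$. By symmetry and (c), $D_k(x,\cdot)$ is a nonnegative measure. It is carried by $(0,\infty)$ if $x>0$, is carried by $(-\infty,0)$ if $x<0$, and vanishes if $x=0$.

Put $h_K(x)=\lambda(-|x|)$ and $g_K=\lambda-h_K\ge0$. Define measures on paths $(x_1,\ldots,x_K)$, with $x_0=0$, by
\begin{align*}
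\nu_K&=h_K(x_K)\,Q_1\cdots Q_K,\\
\nu_\ell&=g_K(x_K)\,Q_1\cdots Q_\ell\,C_{\ell+1}\,D_{\ell+2}\cdots D_K,\qquad 0\le\ell<K,
\end{align*}
where the kernel with index $k$ is evaluated at $(x_{k-1},dx_k)$. Substitute $Q_k=C_k+D_k$ successively for $k=K,\ldots,1$, and use $D_1(0,\cdot)=0$. This gives $\sum_{\ell<K}\nu_\ell=g_K(x_K)Q_1\cdots Q_K$. Hence $\sum_{\ell\le K}\nu_\ell$ is the law of the stream, and we may define $L$ by $\Pr\{L=\ell,T\in dx\}=\nu_\ell(dx)$. If $\theta=0$, then $g_K=0$ and $L=K$.

Property (i) holds because $g_K$ vanishes on $(-\infty,0]$ and the kernels $D_k$ preserve strict signs. Property (ii) holds because the $Q_k$ are symmetric, while $C_{\ell+1}(x,\cdot)$ and $h_K(x)$ depend only on $|x|$.

For (iii), define $g_{k-1}=D_kg_k$ and $h_{k-1}=C_kg_k$, with values in $[0,\infty]$. Under $\nu_\ell$, the first $\ell$ coordinates have density $h_\ell(x_\ell)$ with respect to the null law. We claim that each $g_k$ is non-decreasing and vanishes on $(-\infty,0]$, and that each $h_k$ is a non-increasing function of $|x|$.

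This is true for $k=K$. If it is true for $k$, then $g_k$ is a mixture of indicators of upper half-lines $A\subset(0,\infty)$. For such $A$,
\[
C_k(x,A)=Q_k(-|x|,A),\qquad D_k(x,A)=\{Q_k(x,A)-Q_k(-x,A)\}1_{\{x>0\}}.
\]
By (a), the first is non-increasing in $|x|$ and the second is non-decreasing in $x$. This proves the claim for $k-1$.

By (b) and the quantile transformation, the null chain $(|T_1|,\ldots,|T_\ell|)$ can be written as a coordinatewise non-decreasing function of independent uniform variables. Harris's (1960) inequality states that a non-decreasing and a non-increasing function of independent variables have nonpositive covariance. Therefore
\[
E_\theta(\phi\,1_{\{L=\ell\}})=E_0\{\phi\,h_\ell(T_\ell)\}\le E_0\phi\;E_0h_\ell(T_\ell)=E_0\phi\;\Pr\nolimits_\theta\{L=\ell\}.\quad\qed
\]

\subsection*{A.3. Proof of Theorem \ref{thm:comp}}

It suffices to count the errors made by a finite look $K$ and then let $K\to\infty$. Construct $L_1,\ldots,L_n$ independently by Lemma \ref{lem:L}, applying it to $-T_i$ if $\theta_i<0$. For any two-sided procedure, put $N=\#\{i:\tau_i\le L_i\}$. A decision with $L_i<\tau_i\le K$ is correct by (i), so $\check U\le N$.

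Reverse the first $L_i$ values of stream $i$, together with its tie-breaking coin. By (ii) and A.3, this preserves the joint law. It leaves $L$ and $|T|$ unchanged, and hence all decision looks up to $K$. If $\tau_i\le L_i$, it reverses the claim about $\theta_i$ and no other claim. Thus, given $(L,|T|)$, the $N$ claims in question are independent fair signs. For each $i$, exactly one of the two claims rejects a true member of $\mathcal F_1$. It follows that
\begin{equation}\label{eq:coin}
\Pr\nolimits_\theta\{V_1\ge1\text{ by look }K\}=E_\theta(1-2^{-N}).
\end{equation}

Passing to a slower procedure cannot increase $N$, so it remains to bound $N$ for a monotone one. Condition on $L=\ell$, and replace $|T_{ik}|$ by $\infty$ for all $k>\ell_i$. This cannot decrease $N$. The resulting count is a non-decreasing function of the vectors $(|T_{i1}|,\ldots,|T_{i\ell_i}|)$, which are conditionally independent. Applying (iii) to one stream at a time shows that this count is stochastically no larger than $N(\ell)$. Averaging over $L$ gives both bounds. \qed

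\subsection*{A.4. Monotonicity of the procedures}

Procedure 2 is clearly monotone. In Procedures 1, 3 and 4, the condition for deciding $i$ stays true if other streams are removed from $I$ or if the array is increased.

Compare two runs, the second on an array at least as large as the first. Suppose that after some look, a stream is decided in the first run but not in the second. Take the stream $i$ of this kind that the first run decided earliest, at look $k$ say. At the end of look $k$, the undecided set of the second run contains $i$, and it is contained in the set $I$ from which the first run removed $i$. So $i$ meets the condition in the second run, a contradiction.

This proves monotonicity. With equal arrays, it shows that the order of removal within a look is irrelevant. The same argument shows that Procedure 3 is slower than Procedure 4, because $\gamma W_{ik}\ge|I|$ implies (\ref{eq:eholm}). \qed

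\subsection*{A.5. Proof of Theorem \ref{thm:fail}}

Since $\check P^*_{ik}$ is non-increasing in $k$, the streams decided by look $k$ are those rejected by the usual stepdown procedure applied to $(\check P^*_{1k},\ldots,\check P^*_{nk})$. Realize $Z_i$ as the infimum of the repeated $p$-values of the null stream $T_i^0$.

\emph{Upper bound.} In (\ref{eq:array}), label the streams so that $\ell_1\ge\cdots\ge\ell_n$. This does not affect the law of $M$. If $\tau_m\le\ell_m$, then at look $\tau_m$ the always-valid $p$-values are coordinatewise at least $(Z_1,\ldots,Z_m,0,\ldots,0)$, so $B_m$ occurs. Thus $N(\ell)\le M$, and Theorem \ref{thm:comp} applies.

\emph{Lower bound.} Fix $\delta>0$. Since the $Z_i$ have no atoms, there is a look $k_n$ with the following property. With probability at least $1-\delta$, for all $i$ and $m$, $Z_i\le2c_m$ implies that the null stream $T^0_i$ has reached a $p$-value at most $2c_m$ by look $k_n$.

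For $m=n,\ldots,1$ in turn, make two choices.
\begin{enumerate}
\item Choose $\theta_m>0$ so small that the law of the first $k_m$ looks of stream $m$ is within $\delta$ of the null law in total variation.
\item If $m>1$, choose $k_{m-1}>k_m$ so that $\Pr_{\theta_m}\{\check P^*_{m,k_{m-1}}\le2c_n\}\ge1-\delta$.
\end{enumerate}
Apply Lemma \ref{lem:L} with $K=k_1$. By (i) and (ii),
\[
\Pr\{L_m<k_m\}=E_{\theta_m}\mathrm{sign}(T_{mk_m})\le2\delta.
\]
Independently for each $m$, couple stream $m$ with $T^0_m$ so that they agree up to look $k_m$ with probability at least $1-\delta$.

Outside an event of probability at most $(4n+1)\delta$, all these favourable events occur, including $L_m\ge k_m$ for every $m$. At look $k_m$, each stream $i>m$ then has $\check P^*_{ik_m}\le2c_n$. Each stream $i\le m$ agrees with its null copy, and so has passed every critical value that $Z_i$ passes. Hence $B_m$ implies $\tau_m\le k_m\le L_m$, and $N\ge M$. By (\ref{eq:coin}),
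\[
\FW(\theta)\ge1-E\,2^{-M}-(4n+1)\delta.
\]
This proves the equality in (\ref{eq:exact}). The inequality follows from $\{Z_m\le2c_m\}\subset B_m$ and independence.

For (\ref{eq:mdfail}), use the same construction with $\theta_1=0$. Any decision on stream 1 is now an error. On the favourable event, the conditional probability of no error by look $K$, given $(L,|T|)$, is at most
\[
1_{\{Z_1>2c_1\}}\prod_{m\ge2}\big(1-\tfrac12 1_{\{Z_m\le2c_m\}}\big).
\]
Take expectations and let $\delta\to0$. \qed

\subsection*{A.6. Proofs of Theorems \ref{thm:holm} and \ref{thm:eholm}}

Fix $\ell$ and let $K=\max_i\ell_i$. The null streams are i.i.d., and both procedures treat the labels symmetrically. The law of $N(\ell)$ is therefore unchanged if $\ell$ is replaced by an independent, uniformly random rearrangement $\tilde\ell$. For the resulting array, put
\begin{gather*}
A_k=\{i:\tilde\ell_i\ge k\},\qquad J_k=\{i\in A_k:\tau_i>k\},\\
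N_k=\#\{i:\tau_i\le\min(k,\tilde\ell_i)\}.
\end{gather*}
These are measurable with respect to the $\sigma$-field $\mathcal G_k$ generated by $A_1,\ldots,A_k$ and the null streams up to look $k$. Also $J_0=\{1,\ldots,n\}$, $N_0=0$ and $N_K=N(\tilde\ell)$.

Let $x_{ik}=\gamma w_k(|T^0_{ik}|)$. Let $S_r(J,k)$ be the average of $\prod_{i\in B}x_{ik}$ over the $r$-element subsets $B$ of $J$, with $S_r=1$ for $r\le0$ and $S_r=0$ for $r>|J|$. (Vovk and Wang, 2021, use such averages to merge independent $e$-values.) We pass from look $k-1$ to look $k$ in two steps.

\emph{Step 1: $J_{k-1}$ is reduced to $J_{k-1}\cap A_k$, and the $e$-values are updated.} Given $\mathcal G_{k-1}$, the set $A_k$ is a uniformly random subset of $A_{k-1}$ of fixed size, independent of the streams. Hence, given also its size, $J_{k-1}\cap A_k$ is a uniformly random subset of $J_{k-1}$. Such subsampling preserves the mean of $S_r$ if at least $r$ elements remain, and gives zero otherwise. By independence and A.4, each product in $S_r$ is a supermartingale. Thus, for every $r$,
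\begin{equation}\label{eq:thin}
E\{S_r(J_{k-1}\cap A_k,k)\mid\mathcal G_{k-1}\}\le S_r(J_{k-1},k-1).
\end{equation}

\emph{Step 2: the members of $J_{k-1}\cap A_k$ that are decided at look $k$ are removed in order.} Each removal raises the count $N$ by one, and the final set is $J_k$. When $i$ is removed from the current set $J$, all members of $J$ are undecided. Write $m=|J|$ and $J'=J\setminus\{i\}$, and suppress $k$.

For Procedure 4, we have $x_i\ge1+\sum_{l\in J'}(1-x_l)_+$. We claim that
\begin{equation}\label{eq:remove}
S_{r-1}(J')\le S_r(J)\quad\text{for every integer }r.
\end{equation}
Both sides equal one if $r\le0$, and both equal zero if $r>m$. For $1\le r\le m$, let $B$ be a uniformly random $(r-1)$-element subset of $J'$, so that $|J'\setminus B|=m-r$. Then
\begin{align*}
S_r(J)&=\frac rm\,x_iS_{r-1}(J')+\frac{m-r}m\,S_r(J')\\
&=E_B\Big\{\frac1m\Big(rx_i+\sum_{l\in J'\setminus B}x_l\Big)\prod_{l\in B}x_l\Big\}.
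\end{align*}
The claim follows because
\[
rx_i+\sum_{l\in J'\setminus B}x_l\ge r+\sum_{l\in J'\setminus B}\{(1-x_l)_++x_l\}\ge m.
\]
By (\ref{eq:thin}) and (\ref{eq:remove}), $S_{j-N_k}(J_k,k)$ is a nonnegative supermartingale for each $j\ge1$. Its initial value is at most $\gamma^j$, and it equals one when $N_k\ge j$. Hence $\Pr\{N(\ell)\ge j\}\le\gamma^j$. With Theorem \ref{thm:comp}, this proves Theorem \ref{thm:eholm}. It also proves the mdFWER bound in Theorem \ref{thm:holm}, since Procedure 3 is slower than Procedure 4.

For Procedure 3, each removal has $x_i\ge m$. Therefore
\begin{equation}\label{eq:half}
S_1(J)\ge1+\frac{m-1}m\,S_1(J')\ge1+\frac12S_1(J'),
\end{equation}
where the last step also holds for $m=1$ because $S_1(\emptyset)=0$. Put
\[
\Psi_k=1-2^{-N_k}+2^{-N_k-1}S_1(J_k,k).
\]
Inequality (\ref{eq:half}) says exactly that a removal does not increase this expression. Together with (\ref{eq:thin}), it shows that $\Psi_k$ is a supermartingale. Thus
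\[
E\{1-2^{-N(\ell)}\}\le E\Psi_K\le\Psi_0=\gamma/2,
\]
and Theorem \ref{thm:comp} completes the proof. \qed

\subsection*{A.7. Proof of Theorem \ref{thm:time}}

Put $z=\sqrt{2\log(1/\alpha)}$ and $y_j=\sqrt{2\log j}$, so that $\sqrt{t^*}=\max_j(z+y_j)/|\theta_j|$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. In each part, $\delta\in(0,1)$ is fixed and arbitrarily small.

(i) Let $k=\lceil(1+2\delta)^2t^*\rceil$. Both procedures have finished by look $k$ if $W_{jk}\ge1/\alpha$ for all $j$. This means that $|T_{jk}|/\sqrt k\ge b$ for all $j$, where
\[
b=\sqrt{(1+1/k)\{z^2+\log(k+1)\}}\le(1+\delta)z+2\sqrt{\log(k+1)}
\]
for large $k$. On the other hand, $|\theta_j|\sqrt k\ge(1+\delta)(z+y_j)+\delta a\sqrt{t^*}$. So $|\theta_j|\sqrt k-b\ge y_j+d$, where $d=\delta a\sqrt{t^*}-2\sqrt{\log(k+1)}\to\infty$. Once $d\ge1$, the probability of not finishing is at most
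\[
\sum_je^{-(y_j+d)^2/2}\le e^{-d^2/2}\sum_{j=1}^\infty j^{-1}e^{-\sqrt{2\log j}}.
\]
The series converges, so this tends to zero.

(ii) Let $k=\lfloor(1-\delta)^2t^*\rfloor$. Let $A$ be the event that by look $k$ all signs have been declared and agree with those of the given $\theta$. Since a wrong claim has probability at most $\alpha$, it suffices to show that $\Pr_\theta(A)\le\alpha+o(1)$.

Put $\mu_i=|\theta_i|\sqrt k$ and $\xi_i=\mu_i-\mathrm{sign}(\theta_i)T_{ik}/\sqrt k$. The $\xi_i$ are i.i.d.\ standard normal. Replacing $\theta_i$ by zero has likelihood ratio $\Lambda_i=\exp(\mu_i\xi_i-\mu_i^2/2)$. Letting the $i$th parameter approach zero from the side opposite to $\theta_i$, where $A$ entails an error, gives
\begin{equation}\label{eq:size}
E_\theta(\Lambda_i1_A)\le\alpha.
\end{equation}
Let $j$ attain the maximum in $t^*$, and put $y=y_j$. Then $\mu_i\le(1-\delta)(z+y)$ for $i\le j$, and $z+y\ge a\sqrt{t^*}\to\infty$. By passing to subsequences, we may treat two cases separately.

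If $y<\delta z/2$, then $z\to\infty$ and $\mu_1\le(1-\delta/2)z$. By (\ref{eq:size}) and the Neyman--Pearson lemma, $\Pr_\theta(A)\le\Phi\{\mu_1-\Phi^{-1}(1-\alpha)\}$. This tends to zero because $\Phi^{-1}(1-\alpha)\sim z$.

If $y\ge\delta z/2$, then $y\to\infty$, and we use the standard truncated second moment method. Put $v=(1-\delta/2)y$ and
\[
Y_i=\Lambda_i1_{\{\xi_i\le v\}}/\Phi(v-\mu_i),\qquad i\le j.
\]
These are independent with mean one. We have $\mu_i-v\le(1-\delta)z-\delta y/2\le z$, and $\varphi(x)/\Phi(-x)\le1+x_+$ for all $x$. Hence
\[
0\le Y_i\le\sqrt{2\pi}\,e^{v^2/2}\frac{\varphi(\mu_i-v)}{\Phi(v-\mu_i)}\le\sqrt{2\pi}\,(1+z)e^{v^2/2}.
\]
Since $j=e^{y^2/2}$, the average $\bar Y$ has variance at most $\sqrt{2\pi}(1+z)e^{(v^2-y^2)/2}$, which tends to zero. By (\ref{eq:size}),
\[
\Pr\nolimits_\theta(A)=E_\theta(\bar Y1_A)+o(1)\le\frac{\alpha}{\Phi\{\delta y/2-(1-\delta)z\}}+o(1).
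\]
Along a subsequence on which $z$ is bounded, the denominator tends to one. Along one on which $z\to\infty$, the ratio is at most $e^{-z^2/2}/\Phi\{-(1-\delta)z\}$, which tends to zero. This proves (ii).

(iii) By symmetry, take all $\theta_i=\eta>0$. Then $n\to\infty$ and $t^*\sim2\eta^{-2}\log n$. Let $k=\lfloor8(1-\delta)^2\eta^{-2}\log n\rfloor$. A Bonferroni decision at look $l$ requires $|T_{il}|/\sqrt l\ge\sqrt{2\log n}$.

Under drift $\eta/2$, the mean of $T_{il}/\sqrt l$ is at most $(1-\delta)\sqrt{2\log n}$ for $l\le k$. So a decision by look $k$ has probability at most $2kn^{-\delta^2}\to0$. Under the same drift, the log likelihood ratio of $\eta$ to $\eta/2$ at look $k$ is $-k\eta^2/8+O_p(\sqrt k)$. Changing measure, a stream with drift $\eta$ is undecided at look $k$ with probability at least $n^{-(1-\delta)^2+o(1)}$. By independence, some stream is undecided with probability tending to one. \qed

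\end{document}
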